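# SHRINKING PROJECTION METHODS FOR MAXIMAL MONOTONE OPERATORS: COUNTEREXAMPLES AND THE EXACT CLASS OF SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the strictly convex, reflexive, and smooth Banach spaces in which the shrinking projection theorems of Kimura–Takahashi and of Kimura remain true. They are exactly the locally uniformly convex ones. In any other such space with the Kadec-Klee property, the method can converge strongly to a point that is not a solution. This happens for one operator with suitable admissible coefficients, and for two operators with any prescribed coefficients $\alpha_n\in[0,1[$ and $\rho_n>0$. We also construct a smooth, strictly convex Kadec-Klee renorming of Hilbert space in which the method fails for a linear operator of rank one, whatever the coefficients are.

*2020 Mathematics Subject Classification:* 47H05, 47J25, 46B20.

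*Keywords:* Monotone operator, resolvent, shrinking projection method, local uniform convexity, Kadec-Klee property.

## 1. Introduction

Let $E$ be a strictly convex, reflexive, and smooth real Banach space with duality mapping $J$, and let $\{A_j:j\in I\}$ be a countable family of maximal monotone operators of $E$ into $E^*$. The common zero problem asks for a point of $Z=\bigcap_{j\in I}A_j^{-1}0$. Convex feasibility problems and systems of equilibrium problems have this form.

The shrinking projection method is due to Takahashi, Takeuchi, and Kubota [12]. Put $J^*=J^{-1}$ and $\phi(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2$, and write $P_K$ for the metric projection onto $K$. The version studied here starts from $x,x_1\in E$ and $C_1=E$, and reads

$$
\begin{aligned}
w_n&=(J+\rho_nA_{i(n)})^{-1}Jx_n,\\
y_n&=J^*(\alpha_nJx_n+(1-\alpha_n)Jw_n),\\
C_{n+1}&=\{u\in E:\phi(u,y_n)\le\phi(u,x_n)\}\cap C_n,\\
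x_{n+1}&=P_{C_{n+1}}x,
\end{aligned}\tag{1.1}
$$

where $\alpha_n\in[0,1]$, $\rho_n>0$, and $i:\mathbb N\to I$. We call the data *admissible* if $Z\ne\emptyset$ and each $j\in I$ has a subsequence $\{n_k\}$ with $i(n_k)=j$, $\lim_k\alpha_{n_k}<1$, and $\inf_k\rho_{n_k}>0$.

Convergence was proved first for one operator and then for families.

**Theorem 1.1** (Kimura–Takahashi [7]). *Suppose that $E$ has the Kadec-Klee property and a Fréchet differentiable norm. For a single operator with a zero, (1.1) converges strongly to $P_Zx$ whenever $\liminf_n\alpha_n<1$ and $\inf_n\rho_n>0$.*

**Theorem 1.2** (Kimura [5]). *In the same spaces, (1.1) converges strongly to $P_Zx$ for all admissible data.*

Kimura, Nakajo, and Takahashi [6] proved a parallel theorem for a scheme based on the other resolvent $(I+\rho J^*A)^{-1}$. Their theorem uses the Kadec-Klee property but not Fréchet differentiability. This raises the question of whether Theorems 1.1 and 1.2 need the extra hypothesis. Later papers, such as [4, 14], vary the scheme or the problem. We know of no earlier result on which geometric hypotheses are necessary for (1.1).

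We prove that the conclusion of either theorem holds if and only if $E$ is locally uniformly convex. So does the apparently weaker assertion that (1.1) converges weakly to a solution for all admissible data. The resulting class of spaces is strictly larger than that of [5, 7] and strictly smaller than that of [6].

The counterexample for one operator in a general space uses coefficients chosen during the construction. In Section 4 we give two counterexamples with prescribed coefficients, and in Section 5 we treat equilibrium problems.

## 2. Preliminaries

Throughout, $E$ is strictly convex, reflexive, and smooth, and $B(u,r)$ denotes a closed ball. The space has the *Kadec-Klee property* if $u_k\rightharpoonup u$ and $\|u_k\|\to\|u\|$ imply $u_k\to u$. It is *locally uniformly convex* [9] if $\|u_k\|\to\|u\|$ and $\|u_k+u\|\to2\|u\|$ imply $u_k\to u$. The second property implies the first. The converse holds if the norm is Fréchet differentiable; see [3, Sections 1 and 2].

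We use the following standard facts; see [11].

- The mappings $J$ and $J^*$ are homogeneous, strictly monotone, and norm-to-weak continuous. Under the Kadec-Klee property, $J^*$ is norm-to-norm continuous.
- If $\|p\|=1$, $\limsup_k\|u_k\|\le1$, and $\langle u_k,Jp\rangle\to1$, then $u_k\rightharpoonup p$. The same holds in $E^*$. In $E$, the convergence is strong under the Kadec-Klee property.
- If $K$ is closed and convex and $v\in K\subset\{u:\langle u-v,J(x-v)\rangle\le0\}$, then $v=P_Kx$.
- Subdifferentials $\partial F$ of continuous convex functions and normal cones $N_K$ of nonempty closed convex sets are maximal monotone.

In (1.1) we have $\phi(z,w_n)\le\phi(z,x_n)$ for $z\in Z$ by [8]. Convexity of $\|\cdot\|^2$ then gives $Z\subset C_n$, so the scheme is well defined when $Z\neq\emptyset$.

**Theorem 2.1** (Tsukada [13]). *Let $\{C_n\}$ be a decreasing sequence of closed convex sets with nonempty intersection $C_0$. Then $P_{C_n}x\rightharpoonup P_{C_0}x$. The convergence is strong if $E$ has the Kadec-Klee property.*

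**Theorem 2.2** (Brøndsted–Rockafellar [2]). *Let $\Theta:E\to\mathbb R$ be continuous, convex, and Gâteaux differentiable, and let $\varepsilon,\varepsilon'>0$. If*
$$\Theta(v)-\Theta(v_0)-\langle v-v_0,\Theta'(v_0)\rangle\le\varepsilon\varepsilon',$$
*then some $u\in E$ satisfies $\|u-v\|\le\varepsilon$ and $\|\Theta'(u)-\Theta'(v_0)\|\le\varepsilon'$.*

We call $\{u:\phi(u,y_n)\le\phi(u,x_n)\}$ the *cut* of step $n$.

**Lemma 2.3.** *Let $u\in E$ and $a\in E^*\setminus\{0\}$. For $\lambda>0$, put*
$$w(\lambda)=J^*(Ju-\lambda a),\qquad \ell(\lambda)=\frac{\|u\|^2-\|Ju-\lambda a\|^2}{2\lambda}.$$
*Then $\ell(\lambda)$ and $\langle w(\lambda),a\rangle$ decrease continuously and strictly from $\langle u,a\rangle$ to $-\infty$, and $\langle w(\lambda),a\rangle<\ell(\lambda)$. If $x_n=u$, $w_n=w(\lambda)$, and $\alpha_n<1$, then the cut is*
$$\{v:\langle v,a\rangle\le\ell((1-\alpha_n)\lambda)\}.$$

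*Proof.* The function $\lambda\mapsto\|Ju-\lambda a\|^2/2$ is strictly convex and grows quadratically. Its derivative is $-\langle w(\lambda),a\rangle$, and its difference quotient at $0$ is $-\ell(\lambda)$. For the last assertion, note that $y_n=w((1-\alpha_n)\lambda)$ and expand $\phi$. □

**Lemma 2.4.** (a) *Suppose that $E$ has the Kadec-Klee property but is not locally uniformly convex. Then there are unit vectors $p$ and $e_k$, with $e_k\rightharpoonup e$ and $\langle e,Jp\rangle<1$, such that the points $z_k(\theta)=(1-\theta)p+\theta e_k$ satisfy*
$$\|z_k(\theta_k)\|\to1,\qquad \langle e_k,Jz_k(\theta_k)\rangle\to1,\qquad Jz_k(\theta_k)\rightharpoonup Jp$$
*whenever $\theta_k\to\theta\in\,]0,1[$.*

(b) *Suppose that $E$ lacks the Kadec-Klee property. Then there are unit vectors $p$ and $v_k$, and $\delta\in\,]0,1]$, such that $\|Jv_k-Jp\|\to0$, $v_k\rightharpoonup p$, and $\|v_k-p\|\ge\delta$.*

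*Proof.* (a) Take unit vectors with $\|p+e_k\|\to2$, $\inf_k\|e_k-p\|>0$, and $e_k\rightharpoonup e$. The Kadec-Klee property gives $\langle e,Jp\rangle<1$. Unit functionals norming $p+e_k$ tend to $1$ at both $p$ and $e_k$, so $\|z_k(\theta_k)\|\to1$. The identity
$$\|z_k(\theta_k)\|^2=(1-\theta_k)\langle p,Jz_k(\theta_k)\rangle+\theta_k\langle e_k,Jz_k(\theta_k)\rangle$$
forces both pairings to tend to $1$. The weak convergence follows.

(b) Take unit vectors $u_k\rightharpoonup p$, with $\|p\|=1$ and $\inf_k\|u_k-p\|>0$. Then $\phi(u_k,p)\to0$. Theorem 2.2, applied to $\|\cdot\|^2/2$, gives $v_k$ with $\|v_k-u_k\|\to0$ and $\|Jv_k-Jp\|\to0$. Discard finitely many terms and normalize. □

The next lemma lets us construct an orbit first and an operator afterwards. It is a variant of Rockafellar's construction [10] of a convex function as a supremum of affine functions.

**Lemma 2.5.** *Let $G_1,G_2,\ldots$ be nonempty finite subsets of $E\times E^*$, let $z\in E$, and let $\delta_i>0$. Write $W_i$ for the set of first coordinates of $G_i$. Suppose that every $(w,a)\in G_i$ satisfies*
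$$\langle w-w',a\rangle\ge0\quad(w'\in W_i),\qquad \langle w-w',a\rangle\ge\delta_i\quad\Big(w'\in\{z\}\cup\bigcup_{j>i}W_j\Big).$$
*Then there are a Lipschitz convex function $F$ minimized at $z$ and numbers $\gamma_i\in\,]0,1]$ such that $\gamma_ia\in\partial F(w)$ for all $(w,a)\in G_i$.*

*Proof.* Put $h_i=\delta_i+\max_{(w,a)\in G_i}\langle\,\cdot-w,a\rangle$. Then $h_i=\delta_i$ on $W_i$, while $h_i\le0$ at $z$ and on $W_j$ for $j>i$. Choose $\gamma_i\in\,]0,1]$ inductively so that $\gamma_ih_i$ is $1$-Lipschitz and $\gamma_ih_i\le\gamma_j\delta_j$ on $W_j$ for $j<i$.

The function $F=\max\{0,\sup_i\gamma_ih_i\}$ is convex and $1$-Lipschitz, and $F(z)=0$. For $(w,a)\in G_i$, the affine minorant $\gamma_i(\delta_i+\langle\,\cdot-w,a\rangle)$ of $F$ agrees with $F$ at $w$. □

## 3. The main result

**Theorem 3.1.** *For a strictly convex, reflexive, and smooth Banach space $E$, the following are equivalent.*

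(i) *$E$ is locally uniformly convex.*

(ii) *For all admissible data, (1.1) converges strongly to $P_Zx$.*

(iii) *For all admissible data, (1.1) converges weakly to a point of $Z$.*

(iv) *For every Lipschitz convex function $F$ with a minimizer, all $x,x_1\in E$, and all coefficients with $\liminf_n\alpha_n=0$ and $\rho_n\ge1$, the scheme (1.1) for the single operator $\partial F$ converges strongly to a minimizer of $F$.*

Clearly (ii) implies (iii) and (iv). The conclusion of Theorem 1.1 lies between (ii) and (iv), so it is also equivalent to (i). We prove the remaining implications in three theorems. The first follows the outline of [5], with weak convergence in place of strong convergence in $E^*$.

**Theorem 3.2.** *If $E$ is locally uniformly convex, then* (ii) *holds.*

*Proof.* First, $\phi(u,u_n)\to0$ implies $u_n\to u$. Indeed, it gives $\|u_n\|\to\|u\|$ and $\langle u+u_n,Ju_n\rangle\to2\|u\|^2$, and hence $\|u+u_n\|\to2\|u\|$.

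By Theorem 2.1, $x_n\to x_0=P_{C_0}x$, where $C_0=\bigcap_nC_n\supset Z$. Thus $\phi(x_0,y_n)\le\phi(x_0,x_n)\to0$, and so $y_n\to x_0$.

Fix $j\in I$ and let $n$ run through the subsequence belonging to $j$. Then
$$Jw_n-Jx_n=(1-\alpha_n)^{-1}(Jy_n-Jx_n)\rightharpoonup0.$$
For $z\in Z$ we have
$$
\begin{aligned}
\phi(x_0,w_n)-\phi(x_0,x_n)&=\phi(z,w_n)-\phi(z,x_n)+2\langle z-x_0,Jw_n-Jx_n\rangle\\
&\le2\langle z-x_0,Jw_n-Jx_n\rangle\to0.
\end{aligned}
$$
Hence $w_n\to x_0$. For $v^*\in A_jv$, we may therefore pass to the limit in
$$\langle w_n-v,\rho_n^{-1}(Jx_n-Jw_n)-v^*\rangle\ge0$$
and obtain $\langle x_0-v,-v^*\rangle\ge0$. Maximality gives $0\in A_jx_0$. Thus $x_0\in Z$, and $x_0=P_Zx$. □

The next theorem is the main part of the converse. Its construction uses many shallow cuts to lead the iterate onto an almost flat part of a sphere. There a full step, with $\alpha_n=0$, makes little progress even though the resolvent moves the iterate far.

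**Theorem 3.3.** *Suppose that $E$ has the Kadec-Klee property but is not locally uniformly convex. Then there are data as in* (iv) *for which $\{x_n\}$ converges strongly to a point that does not minimize $F$.*

*Proof.* Take $p$, $e$, and $z_k(\theta)$ from Lemma 2.4(a), and put
$$p^*=Jp,\qquad z=(p+e)/2,\qquad\sigma=\langle z,p^*\rangle\in[0,1[,\qquad x=4p.$$
We shall choose $w_n$ and $\alpha_n$, let the last three lines of (1.1) generate $x_{n+1}$, and find $F$ and $\rho_n$ at the end. Write $a_n=Jx_n-Jw_n$.

Fix $1>s_0>s_1>\cdots$ with limit $s_\infty>\sigma$. There are $c\in\,]0,1[$ and $r\in\,]0,1/3]$ such that, for $u,y\in B(p,r)$, $s\in[s_\infty,s_0]$, $w\in B(sp,r)$, and $a=Jy-Jw$,
$$\|a\|\le3,\qquad\langle p,a\rangle\ge c,\qquad\langle sp-z,a\rangle\ge c,\qquad\phi(u,y)<\phi(u,w).\tag{3.1}$$
To see this, evaluate at $u=y=p$ and $w=sp$, and use the norm-to-weak continuity of $J$ and the compactness of $[s_\infty,s_0]$. Put
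$$M=10/c,\qquad\delta_i=c(s_i-s_{i+1})/2,\qquad\varepsilon_i=\min\{r,\delta_0/6,\ldots,\delta_i/6\}.$$

Suppose that $x_n,u\in B(p,r)$, $w_n\in B(s_ip,\varepsilon_i)$, and $\langle x_n-u,a_n\rangle>0$. By Lemma 2.3 and the last inequality of (3.1), some $\alpha_n\in\,]0,1[$ makes the cut equal to $\{v:\langle v-u,a_n\rangle\le0\}$. We call this a *step of rank $i$ through $u$*, and we call $\delta_i$ its *margin*. By (3.1), it satisfies
$$\langle w_n-z,a_n\rangle>\delta_i,\qquad\langle w_n-w',a_n\rangle\ge\delta_i\quad(w'\in B(s_jp,\varepsilon_j),\ j>i).\tag{3.2}$$

By the Kadec-Klee property, there is $t_0\in\,]1,1+r[$ such that
$$\{v:\|x-v\|\le3,\ \langle v,p^*\rangle\le t_0\}\subset B(p,r).$$
Start from $x_1=(1+r)p$ with a step of rank $0$ through $t_0p$, taking $w_1=s_0p$. Then $C_2=\{v:\langle v,p^*\rangle\le t_0\}$. Every later cut will also contain $p$ in its interior. Consequently $\|x-x_n\|\le3$ and $x_n\in B(p,r)$ for all $n$.

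The remaining steps are grouped into rounds $m=1,2,\ldots$. Round $m$ consists of finitely many steps of rank $2m-1$, finitely many of rank $2m$, and one *closing step*. The closing step will have a margin $\omega_m>0$ with $\langle w_n-z,a_n\rangle>\omega_m$.

Let $C$ be the current set at the beginning of round $m$. Choose $t>1$ with $tp$ in the interior of $C\cap B(p,r)$. For $d\in\,]0,1[$, put $t'=t-Md$ and $\omega_m=(t'-1)(1-s_0)/3$. Take $d$ so small that
$$
\begin{gathered}
B(tp,(M+1)d)\subset C\cap B(p,r),\qquad c(t'-1)>3d,\\
2d\le\varepsilon_{2m},\qquad6d\le\min\{\omega_1,\ldots,\omega_m\}.
\end{gathered}\tag{3.3}
$$

*Step 1: planning the closing step.* Put $\bar v=t'z_k(d/3)$ and $\bar w=z_k(1/2)$. As $k\to\infty$, Lemma 2.4(a) gives
$$
\begin{gathered}
\bar w\rightharpoonup z,\qquad J\bar v-J\bar w\rightharpoonup(t'-1)p^*,\qquad\langle\bar w,J\bar v-J\bar w\rangle\to t'-1,\\
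\phi(p,\bar w)\to0,\qquad\phi(p,\bar v)\to(t'-1)^2.
\end{gathered}
$$
Fix $k$ so large that $\|\bar w\|\le4/3$, that
$$\langle w_n-\bar w,a_n\rangle\ \text{ exceeds the margin of step $n$, for each step $n$ already taken,}\tag{3.4}$$
and that $y=\bar v$ satisfies
$$\phi(p,\bar w)<\phi(p,y),\qquad\langle\bar w-q,Jy-J\bar w\rangle>2\omega_m\quad(q\in\{z,0,s_0p\}).\tag{3.5}$$
The vector $\xi=\bar v-t'p$ has norm at most $8d/9$. Choose $\vartheta\in\,]0,d/9]$ such that (3.5) holds for all $y\in B(\bar v,\vartheta)$.

*Step 2: planning the approach to $\bar v$.* For $L\in\mathbb N$, put
$$d_j=2^{j-L}d,\quad\tau_j=t-Md_j\quad(0\le j\le L),\qquad b_j=\frac{4-\tau_{j+1}}{\tau_j}\quad(0\le j<L),$$
and $\Pi=\prod_{j<L}(-b_j)$. Since $1<\tau_j\le4/3$, we have $b_j\ge2$. Suppose that
$$\|v_0-\tau_0p-\xi/\Pi\|\le\vartheta/|\Pi|,\tag{3.6}$$
and define $v_{j+1}=x-b_jv_j$. Then $v_{j+1}-\tau_{j+1}p=-b_j(v_j-\tau_jp)$, and hence
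$$\|v_L-\bar v\|\le\vartheta,\qquad\|v_j-\tau_jp\|\le d_j\quad(0\le j\le L).\tag{3.7}$$

The balls $B_j=B(\tau_jp,d_j)$ lie in $C\cap B(p,r)$. If $a$ is as in (3.1), $v\in B_i$, and $v'\in B_j$ with $i<j$, then
$$\langle v-v',a\rangle\ge10(d_j-d_i)-3(d_i+d_j)>0.\tag{3.8}$$
Also $\langle v-p,a\rangle\ge c(t'-1)-3d>0$ for $v$ in any of these balls. Thus a ranked step through such a point keeps $p$ in the interior.

Put $\mu=(t-s_{2m-1})/(4-t)$ and $\Theta(v)=(\|v\|^2+\mu\|x-v\|^2)/2$. Then
$$\Theta'(v)=Jv-\mu J(x-v),$$
and $\Theta'(\tau_0p)\to s_{2m-1}p^*$ in norm as $L\to\infty$. By smoothness,
$$\phi(\tau p+h\xi,\tau p)=\tau^2\phi(p+h\xi/\tau,p)=o(|h|)\qquad(h\to0)$$
uniformly for $\tau\in[1,3]$. Therefore
$$\Theta(\tau_0p+\xi/\Pi)-\Theta(\tau_0p)-\langle\xi/\Pi,\Theta'(\tau_0p)\rangle=o(1/|\Pi|)\qquad(L\to\infty).$$
By Theorem 2.2 and the continuity of $J^*$, we can fix a large $L$ and a point $u$ such that
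$$\|u-\tau_0p-\xi/\Pi\|\le\frac{\vartheta}{2|\Pi|},\qquad\tilde w:=J^*\Theta'(u)\in B(s_{2m-1}p,2d).$$
In particular, $u\in B_0\subset C$.

*Step 3: the steps of rank $2m-1$.* As long as $v_0=x_n$ fails (3.6), take a step of rank $2m-1$ through $u$ with $w_n=\tilde w$.

This is possible for the following reason. Since $u\in C_n$, we have $\|x-x_n\|\le\|x-u\|$, and so $\langle x_n-u,J(x-u)\rangle\ge0$. As $x_n\ne u$, it follows that
$$\langle x_n-u,a_n\rangle\ge\langle x_n-u,Jx_n-Ju\rangle>0.$$

If these steps continued forever, $\{x_n\}$ would converge strongly by Theorem 2.1. Since $x_{n+1}$ lies in the cut,
$$\langle x_n-u,Jx_n-Ju\rangle\le\langle x_n-x_{n+1},a_n\rangle\to0.$$
By strict monotonicity, the limit would be $u$. But (3.6) holds in a neighborhood of $u$. Hence, after finitely many steps, possibly none, we reach a point $v_0$ satisfying (3.6).

*Step 4: the steps of rank $2m$ and the closing step.* For $j=0,\ldots,L-1$, take at $x_n=v_j$ a step of rank $2m$ through $v_{j+1}$, with
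$$w_n=s_{2m}v_j/\|v_j\|\in B(s_{2m}p,2d).$$
This is possible by (3.8). Since $\|v_j\|\ge t'-d>1$, the functional $a_n$ is a positive multiple of $Jv_j$, and hence of $J(x-v_{j+1})$. The point $v_{j+1}$ lies in $C$ and, by (3.8), in all earlier cuts of this round. Therefore $x_{n+1}=v_{j+1}$.

At $x_n=v_L$, take the closing step $w_n=\bar w$, $\alpha_n=0$. By (3.5) and (3.7), its cut contains $p$ in its interior and $\langle w_n-z,a_n\rangle>\omega_m$. Moreover $\|a_n\|\le3$. This completes round $m$.

*Step 5: the operator.* Arrange the pairs $(w_n,a_n)$ in blocks in the following order, omitting empty blocks:
$$\text{rank }0;\quad\text{closing step }1;\quad\text{rank }1;\quad\text{rank }2;\quad\text{closing step }2;\quad\text{rank }3;\quad\text{rank }4;\quad\ldots$$
Thus each closing step is listed before the other steps of its round. We check the hypotheses of Lemma 2.5 with the margins defined above.

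Within a block, either all $w_n$ coincide, or they have equal norms and each $a_n$ is a positive multiple of $Jw_n$. This gives the first hypothesis.

The second hypothesis has been checked for $w'=z$. If $w'$ comes from a closing step listed later, it is (3.4). If $w'$ comes from a ranked step listed later, it is (3.2) for a ranked block. For closing step $m$, such a point $w'$ is within $\omega_m/3$ of the segment $[0,s_0p]$ by (3.3), so (3.5) gives $\langle w_n-w',a_n\rangle>\omega_m$.

Lemma 2.5 now provides a Lipschitz convex function $F$, minimized at $z$, and numbers $\rho_n\ge1$ with $Jx_n-Jw_n\in\rho_n\partial F(w_n)$. Our sequence is therefore generated by (1.1), and $\alpha_n=0$ infinitely often.

By Theorem 2.1 it converges strongly to some $x_0$. Since $\|x-x_0\|\le3$, we have $\langle x_0,p^*\rangle\ge1$. A positive multiple of $p^*$ belongs to $\partial F(s_0p)$, and so $F(x_0)>F(s_0p)$. □

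**Theorem 3.4.** *Suppose that $E$ lacks the Kadec-Klee property.*

(a) *There are data as in* (iv), *with $\alpha_n=0$ for all $n$, for which $\{x_n\}$ does not converge strongly.*

(b) *There are admissible data, with $\alpha_n=0$ and $\rho_n=1$ for all $n$, for which $\{x_n\}$ converges weakly to a point outside $Z$.*

*Proof.* Take $p$, $v_k$, and $\delta$ from Lemma 2.4(b). Put $p^*=Jp$ and $g_k=Jv_k$.

(a) Let $x=0$, $t_n=-1+(3/4)^n$, $s_n=2t_{n+1}-t_n=-1+(3/4)^n/2$, and $\varepsilon_n=(3/4)^n/100$.

Apply Lemma 2.3 with $u=t_nv_k$ and $a=g_l$. As $k,l\to\infty$, we have $\ell(\lambda)\to t_n-\lambda/2$. Thus the equation $\ell(\lambda)=t_{n+1}$ eventually has a solution, and for this solution $Jw(\lambda)\to s_np^*$ in norm.

After passing to a subsequence of $\{v_k\}$, we therefore have $\lambda_n>0$ and $w_n=J^*(t_ng_n-\lambda_ng_{n+1})$ such that
$$\|g_n-p^*\|\le\varepsilon_n,\qquad\|w_n\|\le1,\qquad|\langle w_n,p^*\rangle-s_n|\le\varepsilon_n,$$
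and such that the cut determined by $x_n=t_nv_n$, $w_n$, and $\alpha_n=0$ is $\{v:\langle v,g_{n+1}\rangle\le t_{n+1}\}$.

The projection of $0$ onto this cut is $t_{n+1}v_{n+1}$. It lies in all earlier cuts, because
$$\langle t_{n+1}v_{n+1},g_j\rangle\le t_{n+1}+2\varepsilon_j\le t_j\qquad(j\le n).$$
For $w'\in\{-p\}\cup\{w_m:m>n\}$, we have
$$\langle w_n-w',g_{n+1}\rangle\ge s_n-s_{n+1}-4\varepsilon_n>0.$$
Lemma 2.5, with $G_n=\{(w_n,\lambda_ng_{n+1})\}$ and $z=-p$, supplies $F$ and $\rho_n\ge1$. The generated sequence $x_n=t_nv_n$ converges weakly, but not strongly, to $-p$.

(b) Let $\tau=\delta/2$, $z=-\tau p$, and $x=x_1=p$. We begin with $K_0=\{z\}$ and create segments $K_1,K_2,\ldots$ with $z\in K_j\subset B(0,\tau)$ as the iteration proceeds. The operators are $A_j=N_{K_j}$, so $Z=\{z\}$. We keep $0$ in the interior of $C_n$.

Fix a sequence $\{j_m\}$ taking every nonnegative integer value infinitely often. On the $m$th occasion that $\|x_n\|>\tau$, use $A_{j_m}$ if it has been created, and $A_0$ otherwise. Then $\|w_n\|\le\tau<\|x_n\|$, so $0$ is interior to the cut.

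Suppose instead that $\|x_n\|\le\tau$. Since $0$ is interior to $C_n$, we have $\|p-x_n\|<1$, and thus $\langle x_n,p^*\rangle>0$. Choose $c\in\,]0,\langle x_n,p^*\rangle[$ with $cp$ interior to $C_n$. For large $k$, Lemma 2.3 with $u=x_n$ and $a=g_k$ gives $\lambda_k>0$ with $\ell(\lambda_k)=c$. Put $w^k=w(\lambda_k)$.

We have $\liminf_k\lambda_k>0$. Otherwise $w^k\rightharpoonup x_n$ along a subsequence, contrary to $\langle w^k,g_k\rangle<c$. Since $\|w^k\|^2=\|x_n\|^2-2c\lambda_k$, it follows that $\limsup_k\|w^k\|<\tau$. Hence $\langle z-w^k,g_k\rangle\le0$ for large $k$. This means that $w^k$ is the value at $x_n$ of the resolvent of $N_{[z,w^k]}$.

The corresponding cut is $\{v:\langle v,g_k\rangle\le c\}$, which has $0$ in its interior. For large $k$, the projection of $p$ onto it is
$$u_k=p-(\langle p,g_k\rangle-c)v_k.$$
We have $u_k\rightharpoonup cp$ and $\liminf_k\|u_k\|\ge\delta-c>\tau$. Since $C_n$ is a finite intersection of half-spaces, $u_k\in C_n$ eventually. For a large $k$, create the segment $[z,w^k]$ and use its normal cone at step $n$. Then $x_{n+1}=u_k$ and $\|x_{n+1}\|>\tau$.

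Thus $\|x_n\|>\tau$ infinitely often, and every operator is used infinitely often. The data are admissible. By Theorem 2.1, $\{x_n\}$ has a weak limit $x_0$, and $\|p-x_0\|\le1<\|p-z\|$. Hence $x_0\notin Z$. □

Theorems 3.3 and 3.4 show that both (iii) and (iv) fail when (i) fails. This completes the proof of Theorem 3.1.

De Bernardi and Somaglia [3, Corollary 4.3] proved that every infinite-dimensional reflexive space has an equivalent smooth norm that is not locally uniformly convex and whose dual norm is Fréchet differentiable. Such a norm is strictly convex and has the Kadec-Klee property. We obtain the following.

**Corollary 3.5.** *Every infinite-dimensional reflexive Banach space has an equivalent smooth, strictly convex norm with the Kadec-Klee property for which the conclusions of Theorems 1.1 and 1.2 are false.*

## 4. Counterexamples with prescribed coefficients

With two operators, the coefficients can be given in advance.

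**Theorem 4.1.** *Suppose that $E$ has the Kadec-Klee property but is not locally uniformly convex. Let $\{\alpha_n\}\subset[0,1[$ and $\{\rho_n\}\subset\,]0,\infty[$ be arbitrary. Then there are a Lipschitz convex function $F$, a closed half-space $K$ containing a minimizer of $F$, and $x,x_1\in E$ such that (1.1), with $\partial F$ at odd steps and $N_K$ at even steps, converges strongly to a point outside $K$.*

*Proof.* Use Lemma 2.4(a), and put $p^*=Jp$ and $\sigma=(1+\langle e,p^*\rangle)/2\in[0,1[$. For large $k$, choose $\theta_k\to1/2$ so that $z_k=z_k(\theta_k)$ satisfies $\langle z_k,p^*\rangle=\sigma$. Let $K=\{v:\langle v,p^*\rangle\le\sigma\}$ and $x=2p$.

For $t\in\,]1,2[$, put
$$u_k=J^*(Jz_k+(t-1)p^*),\qquad g_k=J(x-u_k)/\|x-u_k\|.$$
Evaluation at $p$ shows that $\|Jz_k+sp^*\|\to1+s$ for $s\ge0$. Thus $\|u_k\|\to t$. From $\|u_k\|^2=\langle u_k,Jz_k\rangle+(t-1)\langle u_k,p^*\rangle$ we get $\langle u_k,p^*\rangle\to t$. Consequently
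$$u_k\to tp,\qquad\langle p,g_k\rangle\to1,\qquad\langle u_k,g_k\rangle\to t.$$
Every resolvent of $N_K$ maps $u_k$ to $z_k$. With coefficient $\alpha<1$, the cut at $u_k$ is $\{v:\langle v,p^*\rangle\le\ell_k\}$, where
$$\ell_k\to t-(1-\alpha)(t-1)/2.\tag{4.1}$$

We construct numbers $3/2=t_1>\beta_1>t_2>\beta_2>\cdots>1$ such that $x_{2m-1}=t_mp$ and $B(0,t_m)\subset C_{2m-1}$. Given $t_m$, put
$$\beta_m=t_m-(1-\alpha_{2m})(t_m-1)/4,$$
and let $t\in\,]\beta_m,t_m[$. For large $k$, Lemma 2.3 with $u=t_mp$ and $a=g_k$ gives $\nu_k>0$ with $\ell(\nu_k)=\langle u_k,g_k\rangle$. Evaluation at $p$ yields
$$\ell(\nu)\le t_m\langle p,g_k\rangle-\nu\langle p,g_k\rangle^2/2,$$
so $\limsup_k\nu_k\le2(t_m-t)$. Put
$$\lambda=\frac{\nu_k}{1-\alpha_{2m-1}},\qquad q_m=J^*(t_mp^*-\lambda g_k),\qquad h_m=\frac{\lambda}{\rho_{2m-1}}\big(\langle\,\cdot\,,g_k\rangle-\beta_m\big).$$

By taking $t$ close to $t_m$ and then $k$ large, we make $\lambda$ and $\|q_m-t_mp\|$ as small as we wish. We can therefore arrange that:

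- $h_m$ is $1$-Lipschitz and $h_m(q_m)>0$;
- $\|q_m\|\le\beta_l$ and $h_m(q_l)\le h_l(q_l)$ for $l<m$;
- $\|u_k\|\le t_m$ and $\langle u_k,g_k\rangle>\beta_m$;
- $t_{m+1}:=\ell_k$ lies in $]1,\beta_m[$, by (4.1) with $\alpha=\alpha_{2m}$.

With $w_{2m-1}=q_m$, these conditions give $x_{2m}=u_k$ and $B(0,\beta_m)\subset C_{2m}$. The even step then gives $x_{2m+1}=t_{m+1}p$ and $B(0,t_{m+1})\subset C_{2m+1}$.

The function $F=\max\{0,\sup_mh_m\}$ is Lipschitz and convex, and it vanishes on $B(0,1)$, in particular at $\sigma p\in K$. Since $F(q_m)=h_m(q_m)$, the point $q_m$ is indeed the value of the resolvent of $\partial F$ at step $2m-1$. By Theorem 2.1, $\{x_n\}$ converges strongly, and its limit is $(\lim_mt_m)p\notin K$. □

In a suitable space, even one linear equation defeats every choice of coefficients.

**Theorem 4.2.** *Let $|\cdot|$ be the Hilbert norm of $H=\mathbb R^2\oplus\ell_2$, and let $\varepsilon\in\,]0,1[$. There are a smooth, strictly convex norm with the Kadec-Klee property satisfying $(1-\varepsilon)|\cdot|\le\|\cdot\|\le(1+\varepsilon)|\cdot|$, a continuous linear functional $g$, and a point $x=x_1$ with the following property. For the operator*
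$$Av=\langle v,g\rangle g$$
*and all $\{\alpha_n\}\subset[0,1]$ and $\{\rho_n\}\subset\,]0,\infty[$, the scheme (1.1) converges strongly to a point that is not a zero of $A$.*

*Proof.* We construct the dual norm. Fix $\kappa\in\,]0,1/100]$. Write the points of $H$ as $\xi=(a,\eta)$ with $a=(a_1,a_2)$, and put $r=a_2-\kappa a_1/2$.

By normalizing the dyadic dilates of a bump function, choose $b_k\in C^\infty(\mathbb R)$, $k\ge1$, supported in $[2^{-k},2^{2-k}]$, such that $\sum_kb_k^2\le\kappa$ with equality on $]0,1]$. Put $\beta_k(a)=a_1b_k(r/a_1)$, with $\beta_k(a)=0$ if $a_1=0$.

The function $\beta_k$ is odd, homogeneous of degree one, and smooth away from $0$, and $|\beta_k(a)|\le|a|$. Choose $M_k\ge1$ bounding $|\nabla\beta_k(a)|$ and $|a|\,\|\nabla^2\beta_k(a)\|$ for $a\neq0$, and let $c_k=\kappa4^{-k}M_k^{-2}$. Define
$$
\begin{aligned}
P&=|a|^2+\sum_kc_k(\eta_k-\beta_k(a))^2,\\
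Q&=|a|^2+|\eta|^2-\kappa(a_1^2+a_1r+r^2),\\
R&=\sum_kc_k\eta_k^2,\\
N^2&=\max_{0\le\theta\le1}\big(\theta P+(1-\theta)Q+\theta(1-\theta)R\big).
\end{aligned}
$$
Then $N^2=P$ where $P\ge Q+R$, and $N^2=Q$ where $Q\ge P+R$. Moreover
$$P+R\le(1+\kappa)|a|^2+\kappa|\eta|^2,\qquad(1-2\kappa)|a|^2+|\eta|^2\le Q\le|\xi|^2.$$
Hence $(1-2\kappa)|\xi|^2\le N^2\le(1+\kappa)|\xi|^2$. On $\{|\eta|>|a|/2\}$, the function $N^2$ equals the positive definite quadratic form $Q$.

On $\{|\eta|<|a|\}$, the series defining $P$ and its first two derivatives converge locally uniformly. There $|\eta_k-\beta_k(a)|\le2|a|$, so the second derivative of $P$ in a direction $(h,\zeta)\ne0$ is at least
$$\Big(2-4\sum_kc_kM_k\Big)|h|^2+2\sum_kc_k(\zeta_k-\nabla\beta_k(a)\cdot h)^2>0.$$
Thus $N^2$ is locally strictly convex on this set. The maximizing $\theta$ is unique there: this is clear if $R>0$, and if $R=0$ then $\eta=0$ and $P>Q$. The maximum is therefore differentiable as a function of $(P,Q,R)$, so $N^2$ is Fréchet differentiable on this set.

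The two open sets cover $H\setminus\{0\}$, and $N^2$ is even and homogeneous of degree two. Hence $N$ is a strictly convex, Fréchet differentiable norm. Let $E$ be $H$ with the norm dual to $N$. Then $E$ is smooth and strictly convex and has the Kadec-Klee property. Its norm satisfies the stated estimate when $\kappa$ is small, and $J^*=\nabla(N^2)/2$.

Put $g=(0,1,0)$. For $t\in\,]0,1]$, put
$$u(t)=(1,\kappa/2+t,0),\qquad\xi(t)=\big(1,\kappa/2+t,(b_k(t))_k\big).$$
At $g$ we have $P=1$, $Q=1-\kappa$, and $R=0$. At $\xi(t)$ we have $P=|a|^2$ and $Q=|a|^2-\kappa(t+t^2)$. Also $R\le\kappa^2t^2$ there, because $b_k(t)\ne0$ implies $c_k\le\kappa t^2$. Thus $N^2=P$ near both points, and differentiation gives
$$J^*g=(0,1,0),\qquad Ju(t)=\xi(t).$$
In particular, $u(t)$ is the projection of $x=u(1)$ onto $\{v:\langle v,g\rangle\le\kappa/2+t\}$.

Apply Lemma 2.3 to the point $u(t)$ and the functional $g$. Put $\tau=t^2/2$ and $\lambda_0=t+\tau$. At $\xi(t)-\lambda_0g$ we have $r=-\tau$, so
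$$P=|a|^2+R,\qquad Q=|a|^2+\kappa(\tau-\tau^2).$$
Since $\kappa(\tau-\tau^2)\ge\kappa t^2/4>2R$, we have $N^2=Q$ near this point. Therefore
$$\langle w(\lambda_0),g\rangle=-(1-\kappa)\tau<0,\qquad\ell(\lambda_0)=\frac\kappa2+\frac{t^2-\tau^2-\kappa(\tau-\tau^2)}{2\lambda_0}>\frac\kappa2.$$

For any $\rho>0$, the resolvent of $A$ maps $u(t)$ to $w(\lambda)$, where $\lambda=\rho\langle w(\lambda),g\rangle$. The first inequality shows that $0<\lambda<\lambda_0$. By the second, the cut for any $\alpha<1$ is $\{v:\langle v,g\rangle\le\kappa/2+t'\}$ with $0<t'<t$. For $\alpha=1$, the cut is $E$.

By induction, $x_n=u(t_n)$ with $1=t_1\ge t_2\ge\cdots>0$. The sequence converges strongly to a point $x_0$ with $\langle x_0,g\rangle\ge\kappa/2$, and so $Ax_0\ne0$. □

**Remark 4.3.** By Theorem 1.1, the norm in Theorem 4.2 is not Fréchet differentiable. The norm $(\|\cdot\|^2+|\cdot|^2)^{1/2}$ is therefore smooth and uniformly convex but not Fréchet differentiable. Thus Theorem 3.2 applies to strictly more spaces than Theorem 1.2.

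## 5. Application to systems of equilibrium problems

Let $C\subset E$ be nonempty, closed, and convex. We consider functions $f:C\times C\to\mathbb R$ such that, for all $u,v,w\in C$:

(E1) $f(u,u)=0$;

(E2) $f(u,v)+f(v,u)\le0$;

(E3) $f(u,\cdot)$ is convex and lower semicontinuous;

(E4) $\limsup_{t\downarrow0}f(tw+(1-t)u,v)\le f(u,v)$.

Write $EP(f)=\{u\in C:f(u,v)\ge0\text{ for all }v\in C\}$. Define
$$A_fu=\{u^*\in E^*:f(u,v)\ge\langle v-u,u^*\rangle\text{ for all }v\in C\}$$
for $u\in C$, and $A_fu=\emptyset$ otherwise. By [1], $A_f$ is maximal monotone and $A_f^{-1}0=EP(f)$. For the operators $A_j=A_{f_j}$, the point $w_n$ in (1.1) is the unique element of $C$ satisfying
$$f_{i(n)}(w_n,v)+\frac1{\rho_n}\langle v-w_n,Jw_n-Jx_n\rangle\ge0\qquad(v\in C).$$
We can now identify the exact range of the application made in [5, Section 4].

**Theorem 5.1.** *Let $E$ be strictly convex, reflexive, and smooth. The scheme (1.1) converges strongly to $P_Zx$, where $Z=\bigcap_jEP(f_j)$, for every $C$, every countable family $\{f_j\}$ satisfying* (E1)–(E4), *and all admissible data, if and only if $E$ is locally uniformly convex. If $E$ is not locally uniformly convex, the assertion already fails for one function with $C=E$.*

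*Proof.* Sufficiency follows from Theorem 3.2. For necessity, take $F$ from Theorem 3.3 or Theorem 3.4(a), and put $f(u,v)=F(v)-F(u)$ on $E\times E$. Then $f$ satisfies (E1)–(E4) and $A_f=\partial F$. □

## References

[1] K. Aoyama, Y. Kimura and W. Takahashi, *Maximal monotone operators and maximal monotone functions for equilibrium problems*, J. Convex Anal. **15** (2008), 395–409.

[2] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.

[3] C. A. De Bernardi and J. Somaglia, *Rotund Gâteaux smooth norms which are not locally uniformly rotund*, arXiv:2303.01833.

[4] T. Ibaraki, *Shrinking projection method with allowable ranges for nonlinear mappings of firmly nonexpansive type*, Appl. Anal. Discrete Math. **19** (2025), 559–576.

[5] Y. Kimura, *Shrinking projection methods for a family of maximal monotone operators*, Nonlinear Funct. Anal. Appl. **16** (2011), 481–489.

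[6] Y. Kimura, K. Nakajo and W. Takahashi, *Strongly convergent iterative schemes for a sequence of nonlinear mappings*, J. Nonlinear Convex Anal. **9** (2008), 407–416.

[7] Y. Kimura and W. Takahashi, *On a hybrid method for a family of relatively nonexpansive mappings in a Banach space*, J. Math. Anal. Appl. **357** (2009), 356–363.

[8] F. Kohsaka and W. Takahashi, *Strong convergence of an iterative sequence for maximal monotone operators in a Banach space*, Abstr. Appl. Anal. (2004), 239–249.

[9] A. R. Lovaglia, *Locally uniformly convex Banach spaces*, Trans. Amer. Math. Soc. **78** (1955), 225–238.

[10] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. **17** (1966), 497–510.

[11] W. Takahashi, *Nonlinear functional analysis: fixed point theory and its applications*, Yokohama Publishers, Yokohama, 2000.

[12] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

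[13] M. Tsukada, *Convergence of best approximations in a smooth Banach space*, J. Approx. Theory **40** (1984), 301–309.

[14] M. O. Uba, *A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints*, arXiv:2606.00575.
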